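# A sharp bound for a variant of Newton's method at multiple solutions of generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteration

$$0\in f(x_k)+h_k\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1})$$

near a solution $x^*$ of multiplicity $m\ge2$ of $0\in f(x)+F(x)$, where $f$ is smooth and $F$ is affine. In dimension one, with $f'(x^*)\neq0$, we prove that for every sequence $(h_k)$ fixed in advance and almost every starting point, local convergence is at best R-linear with factor

$$\frac{3m-4}{4m-4}.$$

For $m\ge3$ this is smaller than Newton's factor $1-1/m$. Explicit sequences attain it, from open sets of starting points, at regular transversal singularities of corank one in Banach spaces. When $h_k$ may depend on the iterates, the same factor is optimal for an example in $C[0,1]$, and Newton's factor is optimal for a monotone example in the plane.

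*Keywords and phrases.* Generalized equation, multiple solution, linear convergence, lower bound, Boole's identity.

*Mathematics Subject Classification.* Primary: 49J53, 65J15. Secondary: 65H05, 65K10.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $f:X\to Y$ a differentiable function and $F:X\to2^Y$ a set-valued map. Newton's method for

$$0\in f(x)+F(x)\tag{1}$$

goes back to Josephy [9], and Dontchev [5] proved its quadratic convergence under Aubin continuity. At a root of multiplicity $m$ of a scalar equation, Newton's method is only linearly convergent, with factor $1-1/m$. Schröder [15] recovered quadratic convergence by dividing the derivative by $m$.

With this correction in mind, Jean-Alexis and Pietrus [8] proposed the method

$$0\in f(x_k)+h_k\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}),\qquad k=0,1,\dots,\tag{2}$$

with a constant parameter $h_k=h$. They proved linear convergence under two main hypotheses. Their (H4) asks that $[f(x^*)+h\nabla f(x^*)(\cdot-x^*)+F]^{-1}$ be Aubin continuous at $(0,x^*)$, with a modulus $M$. Their (H5) is $M(K/2+|1-h|L)<1$, where $K$ is a Lipschitz constant and $L$ a bound for $\nabla f$.

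Whether (2) helps at a multiple solution is not decided by that theorem. Take

$$f(x)=x+x^m,\qquad F(x)=\{-x\},\qquad\text{so that}\qquad x_{k+1}=x_k-\frac{x_k^m}{h_kmx_k^{m-1}+h_k-1}.\tag{3}$$

Here (H4) holds for every $h\ne1$, but $M|1-h|L\ge1$, and $x_1/x_0\to1$ as $x_0\to0$. So (H5) cannot be dropped, and it should be added to the statement of [8, Theorem 4.2]. Since $h$ does not multiply $F$, it shifts the derivative of $f+F$ instead of rescaling it. Every constant $h\neq1$ is then worse than $h=1$.

We determine how much can be gained by varying $h_k$. The answer is the number

$$\rho=\rho_m=\frac{3m-4}{4m-4}.$$

It equals $1/2,\ 5/8,\ 2/3$ for $m=2,3,4$, where Newton's factor is $1/2,\ 2/3,\ 3/4$. It stays below $3/4$, whereas Newton's factor tends to $1$. Our results are for smooth $f$ and affine $F$, under the assumptions (A1)–(A3) of Section 3, and for two examples of higher corank.

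- In dimension one, no sequence $(h_k)$ fixed in advance gives local convergence with a factor below $\rho_m$, except from a null set of starting points. In particular, Newton's choice is optimal at a double solution.
- For $m\ge3$, explicit sequences attain $\rho_m$ in any Banach space, from open sets of starting points. They depend only on $m$, a sign and a sufficiently large integer. Their error is at most $C\rho_m^ke^{c\sqrt k}$. In dimension one, a factor of the form $e^{c\sqrt k}$ is unavoidable in any bound that holds uniformly on an interval.
- If $h_k$ may depend on the iterates in any way, the best factor is $\rho_m$ for the version of (3) in $C[0,1]$, from small positive nonconstant starting points. It is $1-1/m$ for a monotone problem in $\mathbb R^2$.

Thus $\rho_m$ is the exact worst-case factor of predetermined parameters under (A1)–(A3). We do not claim the lower bound for each individual problem in higher dimension. Our sequences serve to prove sharpness and are not offered as a practical algorithm.

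Let us compare this with earlier work. Newton's factor at singular roots in Banach spaces is due to Reddien [14] and Decker and Kelley [4]. For equations, overrelaxed steps give superlinear convergence at simple singularities [7, 11]. Related results for complementarity problems work through equation reformulations [6, 13]. In (2), the first item above rules out such an acceleration by predetermined parameters.

Lee and Wright [12] add a residual-dependent shift to $\nabla f$ in (1). They obtain superlinear convergence under an error bound with exponent greater than $1/2$, while our solutions have exponent $1/m\le1/2$. Superlinear convergence at corank one is also possible by methods not of the form (2), see [10]. We know of no earlier lower bound for (2) with variable parameters, and of no predetermined shifts that improve on $1-1/m$.

Our construction alternates many short steps with one long step. This pattern appears in [7] and, for gradient descent at degenerate minima, in [3]. Acceleration by predetermined steps is the subject of [1]. Here the role of the short steps is to make the iterates forget their starting point. The lower bound extends an identity of Boole [2].

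Section 2 contains two elementary lemmas. The lower bound is proved in Section 3 and its sharpness in Section 4. Section 5 treats parameters that depend on the iterates.

## 2. Preliminaries

**Definition 2.1.** *A schedule is a real sequence $(h_k)$ that does not depend on the starting point. It may depend on $f$, $F$ and $x^*$.*

Throughout, $m\ge2$ is an integer and $n=m-1$. We use the polynomial

$$P(u)=1-u+\frac nm u^2=\rho+\frac{(2nu-m)^2}{4mn}.\tag{4}$$

Its minimum is $\rho$, attained at $u_*=m/(2n)$. Also $P(1)=1-1/m$ and $P(m)=n^2$. The model for one step of (2) is the map

$$\Phi_c(\xi)=\xi-\frac{\xi^m}{m\xi^n+c}.$$

Direct computation gives

$$\Phi_c(\xi)=\xi\Big(1-\frac um\Big),\qquad \Phi_c'(\xi)=P(u),\qquad\text{where } u=\frac{m\xi^n}{m\xi^n+c}.\tag{5}$$

So a step may send one point to $0$, but it cannot shrink a pole-free interval by more than the factor $\rho$. A step with a pole can, however, fold several intervals onto one. The next lemma controls this effect. For affine $\psi$ on $\mathbb R$ it reduces to Boole's identity [2], and the proof uses Loewner's matrix of divided differences.

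**Lemma 2.1.** *Let $J$ be an interval and $T(x)=\psi(x)-\sum_{j}\gamma_j/(x-p_j)$, where the sum is finite, $p_j\in\mathbb R$, $\gamma_j>0$, $\psi\in C^1(J)$ and $\psi'\ge\lambda>0$. Then for every $y$,*

$$\sum_{x\in J,\ T(x)=y}\frac1{T'(x)}\le\frac1\lambda .$$

*Proof.* The function $T$ increases between its poles, so $y$ has finitely many preimages $x_i$. The divided difference $T[x_i,x_l]$ equals $0$ for $i\neq l$ and $T'(x_i)$ for $i=l$. Moreover

$$T[x_i,x_l]=\psi[x_i,x_l]+\sum_j\frac{\gamma_j}{(x_i-p_j)(x_l-p_j)}.$$

The last sum defines a positive semidefinite matrix, and $\psi[x_i,x_l]\ge\lambda$. Put $\alpha_i=1/T'(x_i)>0$ and $S=\sum_i\alpha_i$. Then $S=\sum_{i,l}\alpha_i\alpha_lT[x_i,x_l]\ge\lambda S^2$. ∎

We shall apply this to perturbations of $\Phi_{-m}$. Put

$$(\Lambda,\lambda)=\Big(\mathbb R,\ 1-\frac1m\Big)\quad\text{if } m\le3,\qquad(\Lambda,\lambda)=\Big([0,\infty),\ \rho+\frac1{18}\Big)\quad\text{if } m\ge4.$$

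The poles of $\Phi_{-m}$ in $\Lambda$ are $1$ and, if $m=3$, also $-1$. They are simple, with residue $-1/(mn)$. Let $\psi_0$ be $\Phi_{-m}$ minus its polar parts at these poles.

**Lemma 2.2.** *We have $\psi_0'\ge\lambda$ on $\Lambda$, and $\rho\le\lambda\le1-1/m$. If $m\ge4$, then $1/\lambda+1/n^2<1/\rho$.*

*Proof.* For $m\le3$, the function $\psi_0$ is affine with slope $1-1/m\ge\rho$. Let $m\ge4$. Write $\xi=e^{2s}$ with $s\ne0$, and put $\alpha=n\coth ns$ and $\beta=\coth s$. In (5) we have $2nu-m=\alpha-1$, and $2/(\xi-1)=\beta-1$. By (4),

$$4mn\,(\psi_0'(\xi)-\rho)=(\alpha-1)^2-(\beta-1)^2=(\alpha^2-\beta^2)\Big(1-\frac2{\alpha+\beta}\Big).$$

Since $|\alpha+\beta|\ge n+1$, the last factor is at least $(n-1)/(n+1)$.

Now use the classical identity $n^2\csc^2nz=\sum_{j=0}^{n-1}\csc^2(z+j\pi/n)$ at $z=is$, together with $|\sin(is+t)|\ge|\sin t|$ for real $t$. This gives

$$\Big|\frac{n^2}{\sinh^2ns}-\frac1{\sinh^2s}\Big|\le\sum_{j=1}^{n-1}\csc^2\frac{j\pi}n=\frac{n^2-1}3 .$$

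As $\coth^2=1+\sinh^{-2}$, we get $\alpha^2-\beta^2\ge\frac23(n^2-1)$. Therefore

$$\psi_0'-\rho\ge\frac{(n-1)^2}{6n(n+1)}\ge\frac1{18}.$$

The bound extends to $\xi=0,1$ by continuity. Letting $\xi\to\infty$ gives $\lambda\le1-1/m$.

The last assertion is equivalent to $\rho(18\rho+1)<n^2$. The left side equals $26/3$ for $n=3$, and it is less than $11$ for every $n$. ∎

## 3. Convergence analysis

In this section and the next, $x^*$ solves (1) and the following conditions hold.

**(A1)** The function $f$ is $C^\infty$ near $x^*$. The map $F$ is single-valued and affine, with bounded linear part $B$. We write $G=f+F$.

**(A2)** The operator $\nabla G(x^*)$ has kernel $\mathbb Rv$ and range $\ker w$, where $v\in X$ and $w\in Y^*$ satisfy $\langle w,\nabla f(x^*)v\rangle=1$.

**(A3)** The derivatives of $\langle w,G\rangle$ of order less than $m$ vanish at $x^*$, and $a=\frac1{m!}\langle w,\nabla^mG(x^*)v^m\rangle$ is nonzero.

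Up to normalization, (A2) describes a singularity of corank one to which $\nabla f(x^*)$ is transversal. It implies hypothesis (H4) of [8] for all $h\ne1$ close to $1$, as the coordinates of Section 4 show. Condition (A3) describes a regular singularity of multiplicity $m$. When $X=Y=\mathbb R$, the two conditions say only that $f'(x^*)\ne0$ and that $x^*$ is a zero of $G$ of multiplicity $m$.

Our first result is the lower bound.

**Theorem 3.1.** *Let $X=Y=\mathbb R$ and assume (A1)–(A3).*

*(i) For every $r\in(0,\rho)$ there is a neighborhood $U_r$ of $x^*$ with the following property. For every schedule, every $k\ge0$ and every $t>0$, the set of starting points from which (2) produces $x_0,\dots,x_k\in U_r$ with $|x_k-x^*|\le t$ has Lebesgue measure at most $4tr^{-k}$.*

*(ii) There is a neighborhood $U$ of $x^*$ such that, for every schedule and almost every $x_0$, any sequence generated by (2) that stays in $U$ and converges to $x^*$ satisfies*

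$$\liminf_{k\to\infty}|x_k-x^*|^{1/k}\ge\frac{3m-4}{4m-4}.$$

We first fix notation. After a translation, and after multiplying $f$ and $F$ by a constant, we have $x^*=0$, $f'(0)=1$ and $B=-1$. A step with parameter $h$ is then the map

$$T(x)=T_h(x)=x-\frac{G(x)}{D(x)},\qquad D=hG'+h-1 .$$

Let $U=(-\delta,\delta)$ be small, with halves $U_-=(-\delta,0)$ and $U_+=(0,\delta)$. A *pole* is a nonzero point of $U$ where $D$ vanishes. At a pole, (2) has no solution. Each half contains at most one pole, because $G'$ is strictly monotone there. The functions $T$ and $u=G'/D$ extend smoothly to $0$, with $T(0)=0$.

**Lemma 3.1.** *Away from the poles, and uniformly in $h\in\mathbb R$,*

$$T'(x)=P(u)\,(1+O(x)),\qquad T(x)=x\Big(1-\frac um(1+O(x))\Big).$$

*Proof.* The second formula follows from $G/G'=(x/m)(1+O(x))$. For the first, differentiate:

$$T'=1-u+\frac{GG''}{G'^2}\,hu^2 .$$

Here $GG''/G'^2=n/m+O(x)$. Since $h(1+G')=1+D$, we have $hu^2=(u^2+G'u)/(1+G')$, and $G'=O(x)$. So $T'=P(u)+O(x)(u^2+|u|)$. By (4), $u^2+|u|$ is bounded by a constant times $P(u)$. ∎

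In particular $T'>0$ when $\delta$ is small, and $T$ is at most three-to-one on $U$. For a bounded measurable function $d\ge0$ on $U$, put

$$(\mathcal L_hd)(y)=\sum_{x\in U,\ T_h(x)=y}\frac{d(x)}{T_h'(x)},\qquad y\in U.$$

This is the density on $U$ of the image of $d(x)\,dx$ under $T_h$. Define

$$\|d\|_*=\sup_Ud\quad\text{if } m\le3,\qquad\|d\|_*=\sup_{U_-}d+\sup_{U_+}d\quad\text{if } m\ge4 .$$

The theorem rests on the following estimate.

**Proposition 3.1.** *Let $0<r<\rho$. If $\delta$ is small enough, then $\|\mathcal L_hd\|_*\le r^{-1}\|d\|_*$ for all $h\in\mathbb R$ and all such $d$.*

*Proof.* Fix a small $\eta>0$. Every restriction on $\delta$ below is independent of $h$. Let $J=U$ if $m\le3$, and let $J$ be either half of $U$ if $m\ge4$. Put

$$S(y)=\sum_{x\in J,\ T(x)=y}\frac1{T'(x)}.$$

*Case 1: $J$ contains no pole.* By Lemma 3.1, $T'\ge\rho-\eta$ on $J$. Hence $T$ is injective on $J$ and preserves signs there, and $S\le1/(\rho-\eta)$.

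*Case 2: $J$ contains a pole $p$.* Then $1/h=1+G'(p)$ and $D=h(G'-G'(p))$. With $G_p(\xi)=G(p\xi)/(pG'(p))$, we obtain

$$\widetilde T(\xi):=\frac{T(p\xi)}p=\xi-(1+G'(p))\frac{G_p(\xi)}{G_p'(\xi)-1}.$$

As $p\to0$, the function $G_p$ tends to $\xi^m/m$, with all derivatives, uniformly on compact sets.

Fix a large $R$. For small $\delta$, the poles of $\widetilde T$ in $\Lambda\cap[-R,R]$ are simple and close to those of $\Phi_{-m}$, and their residues are close to $-1/(mn)$. Let $\psi$ be $\widetilde T$ minus the corresponding polar parts. Then $\psi\to\psi_0$ in $C^1(\Lambda\cap[-R,R])$ as $p\to0$. So $\psi'\ge\lambda-\eta$ on that set, by Lemma 2.2.

If $|\xi|\ge R$ and $p\xi\in U$, then $|G_p'(\xi)|\ge R^n/2$. Hence $u=(1+G'(p))G_p'/(G_p'-1)$ is close to $1$, and the polar parts have derivative $O(R^{-2})$. For $R$ large and $\delta$ small, Lemma 3.1 gives $\psi'(\xi)\ge P(1)-\eta\ge\lambda-\eta$.

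Thus $\psi'\ge\lambda-\eta$ on the whole interval $J/p\subset\Lambda$. Since $\widetilde T'(\xi)=T'(p\xi)$, Lemma 2.1 yields

$$S\le\frac1{\lambda-\eta}.\tag{6}$$

For $m\le3$ the two cases prove the proposition, because $\lambda\ge\rho$.

Let $m\ge4$, and in Case 2 let $y$ lie in the half opposite to $J$. Between $0$ and $p$ the map $T$ preserves signs, and beyond $p$ it is injective. So $y$ has at most one preimage $x\in J$. There $T(x)/x<0$, and Lemma 3.1 gives $u\ge m-O(\delta)$. It follows that $T'(x)\ge n^2-\eta$.

Together with (6), this shows that the preimages in $J$ contribute at most

$$\max\Big\{\frac1{\rho-\eta},\ \frac1{\lambda-\eta}+\frac1{n^2-\eta}\Big\}\sup_Jd$$

to $\|\mathcal L_hd\|_*$. By Lemma 2.2, the maximum is at most $1/r$ when $\eta$ is small. Adding the contributions of the two halves completes the proof. ∎

*Proof of Theorem 3.1.* Let $U_r$ be the interval given by Proposition 3.1. The starting points whose iterates reach $0$ within $U_r$ form a countable set, which we discard. From the others, the iterates are unique as long as they exist and stay in $U_r$.

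Restrict Lebesgue measure to the points $x_0$ with $x_0,\dots,x_k\in U_r$. Its image under $x_0\mapsto x_k$ has density $\mathcal L_{h_{k-1}}\cdots\mathcal L_{h_0}1$, which is at most $2r^{-k}$ almost everywhere. Integration over $[-t,t]$ proves (i).

For (ii), take $U=U_{\rho/2}$. Fix $j\ge0$ and rationals $0<r'<r<\rho$. Apply (i) to the schedule $(h_{j+k})_k$ with $t=(r')^{j+k}$. By the Borel–Cantelli lemma, the values of $x_j$ whose later iterates stay in $U_r$ and satisfy $|x_k|\le(r')^k$ infinitely often form a null set.

The image measure of $x_0\mapsto x_j$, for orbits in $U$, has a density. So the corresponding starting points also form a null set. A sequence that converges to $0$ eventually stays in $U_r$. The union over $j$, $r$ and $r'$ therefore gives (ii). ∎

The same iteration arises for variational inequalities, where $F$ is truly set-valued. Consider the problem

$$\text{minimize }\ z-\frac{x^2}2+\frac{x^{m+1}}{m+1}\quad\text{over}\quad Q=\{(x,z):z\ge x^2/2\}.$$

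For odd $m$ its unique minimizer is the origin. Its optimality condition is (1) with $f(x,z)=(x^m-x,\,1)$ and $F=N_Q$. On the boundary of $Q$, the normal cone consists of the vectors $\mu(x,-1)$ with $\mu\ge0$.

The second row of (2) forces $\mu=1$, so $z_{k+1}=x_{k+1}^2/2$. The first row is then the scalar method for the pair $x\mapsto x^m-x$ and $x\mapsto\{x\}$. Hence Theorem 3.1 and the results of the next section apply to this problem.

## 4. Sharpness of the bound

We return to Banach spaces and take $x^*=0$. Replacing $(v,w)$ by $(\mu v,w/\mu)$ for a suitable $\mu>0$, we may assume $a=\pm1$. Put $X_1=\{y\in X:\langle w,By\rangle=0\}$. Since $\langle w,Bv\rangle=-1$, every $x\in X$ has a unique decomposition

$$x=sv+y,\qquad s\in\mathbb R,\quad y\in X_1 .$$

For $s>0$ we write $t=s+\|y\|/s$.

For $m=2$, the factor $\rho_2=1/2$ is attained by $h_k=1$, see [14]. Let $m\ge3$, and put

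$$q_*=1-\frac1{2n},\qquad\theta=\frac\rho{q_*}=\frac{3n-1}{4n-2}\in\Big(\frac34,1\Big).$$

Let $N_0$ be the least integer with $8n^2\theta^{N_0}\le1/2$. Given an integer $\ell\ge m$, define a sequence $(q_k)$ as follows.

- Its first $\ell$ terms equal $q_*$.
- Blocks numbered $N=N_0,N_0+1,\dots$ follow. Block $N$ consists of $N$ terms equal to $q_*$ and then one term equal to $8n^2\theta^N$.

Step $k$ is called *short* if $q_k=q_*$, and *long* otherwise. The schedule is

$$\sigma_0=\frac1\ell,\qquad\sigma_{k+1}=q_k\sigma_k,\qquad c_k=\frac1{1-q_k}-m,\qquad h_k=\frac1{1-a\,c_k\sigma_k^{\,n}}.\tag{7}$$

It involves only $m$, $\ell$ and the sign $a$. Note that $\Phi_{c_k}(1)=q_k$.

**Theorem 4.1.** *Assume (A1)–(A3) with $m\ge3$. There exist $r>0$ and $\ell_0$ such that, for every $\ell\ge\ell_0$ and every starting point in*

$$W_\ell=\{sv+y:\ y\in X_1,\ s>1/\ell,\ s+\|y\|/s<r\},$$

*the schedule (7) generates a unique sequence, and*

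$$C_\ell^{-1}\rho^k\le\|x_k-x^*\|\le C_\ell\,\rho^ke^{c\sqrt k}\qquad(k\ge0).$$

*Here $C_\ell$ is independent of $k$ and $x_0$, and $c$ depends only on $m$. In particular $\|x_k-x^*\|^{1/k}\to\rho_m$.*

The open sets $W_\ell$ increase to a full conical region around $v$, of the kind used in [4, 14]. The opposite region is obtained by changing the signs of $v$ and $w$.

Each short step reduces $\|x_k\|$ only by about $q_*$, which is worse than Newton's factor. But it brings neighboring orbits together at the best possible rate $\rho$. The iterate becomes predictable, and the long step exploits this. Two lemmas make the idea precise. The first is a block elimination in the manner of [4, 14].

**Lemma 4.1.** *There are $r_0,C>0$ with the following property. Let $x=sv+y$ with $s>0$ and $t\le r_0$. Let $h=1/(1-abs^n)$, where $\frac12\le m+b\le3m$. Then the step (2) from $x$ has a unique solution $s_+v+y_+$, and*

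$$\Big|\frac{s_+}s-1+\frac1{m+b}\Big|\le Ct,\qquad\|y_+\|\le Cs^2 .$$

*Proof.* Put $\varepsilon=abs^n$. Since $h\nabla f+B=h(\nabla G-\varepsilon B)$, the next iterate is $x-(1-\varepsilon)d$, where

$$(\nabla G(x)-\varepsilon B)\,d=G(x).$$

Identify $\mathbb R\times X_1$ with $Y$ through the isomorphism $(s,y)\mapsto-sBv+\nabla G(0)y$. In these coordinates $\nabla G(0)=\operatorname{diag}(0,I)$ and $-B=\operatorname{diag}(1,B_1)$ for a bounded operator $B_1$. Also $G=(g,H)$ with $g=\langle w,G\rangle$. Taylor's formula and (A3) give

$$g=s^m(a+O(t)),\qquad g_s=s^n(ma+O(t)),\qquad g_y=O(s^n),$$

$$H=y+O(s^2),\qquad H_s=O(s),\qquad H_y+\varepsilon B_1=I+O(s).$$

The last operator is invertible. Eliminating the second component of $d=(d_1,d_2)$ leaves

$$s^n\big(a(m+b)+O(t)\big)\,d_1=s^m\big(a+O(t)\big).$$

So $d$ exists and is unique, and $d_1=s\big(1/(m+b)+O(t)\big)$. Then $d_2=(I+O(s))(H-H_sd_1)=y+O(s^2)$. Both estimates follow, since $\varepsilon=O(s)$. ∎

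Put $\xi_k=s_k/\sigma_k$ and $\zeta_k=\log\xi_k$. In Lemma 4.1, step $k$ corresponds to $b=c_k\xi_k^{-n}$. Whenever the lemma applies,

$$|q_k\xi_{k+1}-\Phi_{c_k}(\xi_k)|\le C\xi_kt_k.\tag{8}$$

For a short step $c_k=m-2$. Define

$$\chi(\zeta)=\log\big(\Phi_{m-2}(e^\zeta)/q_*\big),$$

and let $\chi^N$ denote its $N$-th iterate. For this map the variable $u$ of (5) lies in $(0,1)$, and equals $u_*$ at $\zeta=0$. Since $P(u)=1-\frac um-\frac nmu(1-u)$, we have

$$\chi(0)=0,\qquad0<\chi'=\frac{P(u)}{1-u/m}<1,\qquad\chi'(0)=\theta .$$

For a long step, $-n\le c_k\le2-m$ and $\Phi_{c_k}'(1)=P(m(1-q_k))\in(0,n^2]$.

Choose $\delta\in(0,1/4]$ such that:

(a) $e^{2n\delta}\le1+1/(2n)$;

(b) $|\chi^N(\zeta)|\le\frac32\theta^N|\zeta|$ for all $N$ and all $|\zeta|\le\delta$;

(c) $|\Phi_c(e^\zeta)-\Phi_c(1)|\le2n^2|\zeta|$ for $|\zeta|\le2\delta$ and $-n\le c\le2-m$.

Property (b) is available because $|\chi(\zeta)|\le\theta|\zeta|(1+O(\zeta))$ and the iterates decrease geometrically near $0$. Property (c) follows by compactness. By (a), the condition $\frac12\le m+b\le3m$ holds at every step with $\zeta_k\ge-2\delta$.

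**Lemma 4.2.** *There are $r_1>0$ and $C_1\ge1$, independent of $\ell$, with the following property. Suppose that $s_j>0$, $t_j\le r_1$, $\zeta_j\ge-\delta$, and that the steps $j,\dots,k-1$ are short, where $k>j$. Then $x_{j+1},\dots,x_k$ are uniquely defined, $s_k>0$, and*

$$t_k\le(1+4C)s_k\le C_1t_j,\qquad|\zeta_k-\chi^{k-j}(\zeta_j)|\le C_1t_j\le\delta .$$

*Proof.* Suppose that $\zeta_i\ge-2\delta$ and that $t_i$ is small. Lemma 4.1 applies with $m\le m+b\le3m$. It gives

$$\frac{s_i}2\le s_{i+1}\le\Big(1-\frac1{4m}\Big)s_i,\qquad t_{i+1}\le(1+4C)s_{i+1},\qquad\zeta_{i+1}=\chi(\zeta_i)+O(t_i).$$

As long as these relations hold, the sum of the $t_i$ is $O(t_j)$. The errors in $\zeta_i$ at most add up, because $\chi$ is nonexpansive. This gives the asserted bounds at the next index.

The exact orbit $\chi^{i-j}(\zeta_j)$ stays in $[-\delta,\infty)$. So if $r_1$ is small, $\zeta_{i+1}\ge-2\delta$ and $t_{i+1}$ is small again. The induction continues up to $k$. ∎

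*Proof of Theorem 4.1.* Take $r=\min\{1,r_1,\delta/(2C_1)\}$. For $x_0\in W_\ell$ we have $0<\zeta_0<\log\ell$, so Lemma 4.2 gives

$$|\zeta_\ell|\le\chi^\ell(\log\ell)+\delta/2 .$$

For $\zeta\ge0$ we have $\chi(\zeta)\le\zeta-\gamma\min\{\zeta,1\}$, where $\gamma=\min_{[0,1]}(1-\chi')>0$. Hence $\chi^\ell(\log\ell)\to0$. So $|\zeta_\ell|\le\delta$ for large $\ell$, and $t_\ell\le C_2\sigma_\ell$ with $C_2=2+8C$.

Put $\tau=\sigma_\ell\theta^{-2N_0}$, which tends to $0$ as $\ell\to\infty$. Each block multiplies $\sigma$ by at most $1/2<\theta^2$. Therefore $\sigma_j\le\tau\theta^{2N}$ at the first index $j$ of block $N$. We claim that, when $\ell$ is large, at each such index

$$|\zeta_j|\le\delta,\qquad t_j\le C_2\tau\theta^N.\tag{9}$$

This has just been shown for $N=N_0$. Assume it for $N$, and put $k=j+N$. By Lemma 4.2 and (b), for small $\tau$,

$$|\zeta_k|\le\Big(\frac32\delta+C_1C_2\tau\Big)\theta^N\le\frac74\delta\theta^N,\qquad t_k\le C_1C_2\tau\theta^N .$$

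Step $k$ is long, with $q_k=8n^2\theta^N$. By (8) and (c),

$$|\xi_{k+1}-1|\le\frac{2n^2|\zeta_k|+2Ct_k}{8n^2\theta^N}\le\frac7{16}\delta+\frac{CC_1C_2}{4n^2}\tau\le\frac\delta2 .$$

Thus $|\zeta_{k+1}|\le\delta$. Using $\|y_{k+1}\|\le Cs_k^2$, we also get

$$t_{k+1}\le2q_k\sigma_k+\frac{8C\sigma_k}{q_k}\le\frac{C_2\tau\theta^{2N}}{8n^2\theta^N}\le C_2\tau\theta^{N+1}.$$

The smallness required of $\tau$ does not depend on $N$, so (9) holds for all blocks.

It follows that $|\zeta_k|\le2\delta$ and $t_k$ is small for all $k\ge\ell$. Hence $\|x_k\|$ lies between two positive multiples of $\sigma_k$. The same is true for $k<\ell$, with constants depending on $\ell$.

Finally, each complete block multiplies $\sigma_k/\rho^k$ by exactly $8n^2/\rho$, and each short step of an incomplete block multiplies it by $1/\theta$. At time $k$, at most $\sqrt{2k}$ blocks are complete, and the current one has at most $N_0+\sqrt{2k}$ short steps. The stated bounds follow. ∎

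The factor $e^{c\sqrt k}$ is not an artifact of the construction.

**Theorem 4.2.** *Let $X=Y=\mathbb R$ and assume (A1)–(A3) with $m\ge3$. There are a neighborhood $U$ of $x^*$ and a number $c_m>0$, depending only on $m$, with the following property. Suppose that a schedule generates, from every point of a nondegenerate compact interval $I$, a sequence in $U$ with*

$$|x_k-x^*|\le C\rho^ke^{c\sqrt k}\qquad(k\ge0),$$

*where $C,c>0$ do not depend on $k$ or $x_0$. Then $c\ge c_m$.*

*Proof.* We use the notation of Section 3. Continuing by zero any sequence that reaches $0$, we may assume $x_{k+1}=T_{h_k}(x_k)$. No pole is met, so $x_k$ is a smooth function of $x_0\in I$. Since $\sum_k|x_k|$ is uniformly bounded, Lemma 3.1 gives $\gamma>0$ such that

$$\frac{dx_k}{dx_0}\ge\gamma\prod_{i<k}P(u_i)\ge\gamma\rho^k .$$

The set where $|x_k|\le\gamma'\rho^k/(k+1)^2$ thus has measure at most $2\gamma'/(\gamma(k+1)^2)$. Choose $\gamma'>0$ so that these sets together cover at most half of $I$.

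Fix a large integer $\nu$. The integral of $dx_\nu/dx_0$ over $I$ is at most $2C\rho^\nu e^{c\sqrt\nu}$. So there is a starting point with

$$|x_k|>\frac{\gamma'\rho^k}{(k+1)^2}\quad\text{for all }k,\qquad\prod_{i<\nu}P(u_i)\le C'\rho^\nu e^{c\sqrt\nu},\tag{10}$$

where $C'$ does not depend on $\nu$.

Recall that $1-u_*/m=q_*>\rho$. By (4) and Lemma 3.1, there are $\eta>0$ and $\kappa>1$, depending only on $m$, such that for small $U$:

- if $|u_i-u_*|\le\eta$, then $|x_{i+1}|\ge\kappa\rho|x_i|$;
- otherwise $P(u_i)\ge\kappa\rho$.

By (10), at most $(c\sqrt\nu+O(1))/\log\kappa$ indices $i<\nu$ are of the second kind. Hence there is a run of $N\ge(1-o(1))\sqrt\nu\,(\log\kappa)/c$ consecutive indices of the first kind.

Along this run, $|x_i|/\rho^i$ is multiplied by at least $\kappa^N$. So $\kappa^N\le C(\nu+1)^2e^{c\sqrt\nu}/\gamma'$. Letting $\nu\to\infty$ gives $(\log\kappa)^2/c\le c$. We may take $c_m=\log\kappa$. ∎

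## 5. Adaptive parameters

In dimension one, Theorem 3.1 needs the parameters to be independent of $x_0$. Indeed, the rule

$$1-\frac1{h_k}=-\Big(1-\frac1m\Big)\frac{G'(x_k)}{f'(x^*)}$$

reproduces Schröder's step up to a factor $1+O(x_k-x^*)$. Our final theorem shows that no rule can do this in general. Its lower bounds hold for all real sequences $(h_k)$, even those chosen with knowledge of $x_0$ and $x^*$. Both examples satisfy hypotheses (H1)–(H4) of [8] for every $h\ne1$, and have $x^*=0$ as their only solution.

**Theorem 5.1.** *Let $m\ge2$.*

*(i) Let $X=Y=C[0,1]$, $f(x)=x+x^m$ pointwise, and $F(x)=\{-x\}$. There is $r>0$ such that, for every nonconstant $x_0$ with values in $(0,r)$, the minimum of $\liminf\|x_k\|^{1/k}$, over all real sequences $(h_k)$ and all sequences generated by (2) that converge to $0$, equals $\rho_m$.*

*(ii) Let $X=Y=\mathbb R^2$ be Euclidean, and let $R$ be the rotation by $\pi/2$. Consider the monotone maps $f(x)=Rx+\|x\|^{m-1}x$ and $F(x)=\{-Rx\}$. For every $x_0\neq0$ and every real sequence $(h_k)$, the iterates are uniquely defined and nonzero, and*

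$$\|x_{k+1}\|\ge\Big(1-\frac1m-\frac14\|x_k\|^{2m-2}\Big)\|x_k\|.$$

*So no convergent choice has a factor below $1-1/m$, which is the factor of $h_k=1$.*

*Proof.* (i) At each point of $[0,1]$, the values of the iterates follow the scalar iteration (3), with one and the same sequence $(h_k)$.

Suppose that $\|x_k\|\to0$. Choose $j$ such that all $x_k$ with $k\ge j$ take values in the neighborhood $U$ of Theorem 3.1(ii). The maps in (3) are nonconstant rational functions. Outside the points where $x_0$ takes one of finitely many values, $x_j$ is therefore a fixed nonconstant rational function of $x_0$. Hence the continuous function $x_j$ is nonconstant, and its range is an interval of positive length. Theorem 3.1(ii), applied to $(h_{j+k})_k$ on this interval, gives $\liminf\|x_k\|^{1/k}\ge\rho_m$.

For $m=2$, equality holds with $h_k=1$. For $m\ge3$, apply Theorem 4.1 to the scalar problem (3), with $\ell$ so large that the range of $x_0$ lies in $W_\ell$. The iterates are continuous functions, and the bounds of that theorem are uniform on $W_\ell$.

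(ii) The problem is invariant under rotations. So we may take $x_k=(t,0)$ with $t>0$. Put $s=t^{m-1}$ and $h=h_k$. Then $x_{k+1}=x_k-d$, where

$$\begin{pmatrix}mhs&1-h\\h-1&hs\end{pmatrix}d=\begin{pmatrix}st\\0\end{pmatrix}.$$

The determinant $\Delta=mh^2s^2+(h-1)^2$ is positive, and $d=\frac{st}\Delta(hs,\,1-h)$. The second component of $x_{k+1}$ vanishes only for $h=1$, and then $x_{k+1}=(1-1/m)x_k$. So $x_{k+1}\ne0$.

If $h\le0$, then $d_1\le0$. If $h>0$, then

$$\frac\Delta h=(1+ms^2)h+\frac1h-2\ge2\big(\sqrt{1+ms^2}-1\big),$$

and therefore

$$\frac{d_1}t=\frac{hs^2}\Delta\le\frac{1+\sqrt{1+ms^2}}{2m}\le\frac1m+\frac{s^2}4 .$$

The result follows from $\|x_{k+1}\|\ge t-d_1$. ∎
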